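# Minimizing Reward Machines from Policies: A Dichotomy over Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

The transition structure of a reward machine can be recovered from a maximum entropy policy by solving a SAT problem that separates prefixes on which the policy differs. This work asks in which environments finding a minimal machine is actually hard. We fix a strongly connected Markov Decision Process (MDP) whose states have distinct labels and each offer a choice, and we take the policy as the input. We first reduce minimization to a covering problem. We then show that one acyclicity condition on the transition kernel decides its complexity. If the condition holds, a minimal machine can be computed in polynomial time, and its size is within one of the largest number of pairwise conflicting prefixes. In every other environment the problem is NP-complete, and this gap is unbounded. The classification covers both simple and dense rewards. The algorithm further extends to non-stuttering machines in environments made of rooms. As an example, a three-cell corridor with the actions "left" and "right" is NP-complete, and it becomes polynomial when the action "stay" is added.

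## 1 Introduction

Reward machines (RMs) describe multi-stage tasks by finite automata that read the labels of visited states (Toro Icarte et al., 2018). Small machines are easier to interpret and to plan with, so inference methods usually look for one with the fewest nodes, often using a SAT solver (Xu et al., 2020).

Shehab et al. (2025) introduced a version of this problem in which only the policy is observed, and later extended it to unknown labelings (Shehab et al., 2026). Their constraints are *negative examples*: pairs of prefixes that reach the same MDP state and produce different action distributions there. These constraints have unusual structure, because the environment determines which prefixes can be compared. A robot or a laboratory animal typically performs many tasks in one environment. It is therefore natural to ask which environments call for a SAT solver at all.

Minimizing partially specified machines is NP-hard in many forms (Pfleeger, 1973; Gold, 1978; O'Kane and Shell, 2017; Larrauri and Bloem, 2021). In those reductions, the set of constrained input words changes with the instance, so they do not settle the problem in a fixed environment. Zhang and Shell (2022) give sufficient conditions for efficient filter minimization. These are conditions on the instance, and their directly checkable classes have chordal compatibility graphs, which ours need not have. The closest classification comes from databases. Atserias and Kolaitis (2021) prove that consistency of bags over a fixed schema is polynomial for $\alpha$-acyclic schemas and NP-complete otherwise. Our problem differs in three ways: it asks for a smallest cover, it involves subspaces as well as attributes, and its tables must all arise from a single policy.

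We give what is, to our knowledge, the first dichotomy over environments for finding a minimal policy-equivalent machine. The key observation is that a node consists of a list of successors and a vector of values, and each MDP state sees only part of both. The problem is easy exactly when these views overlap acyclically (unless P = NP). The algorithm eliminates nest points, a technique used for model counting by Brault-Baron et al. (2015). For hardness, we show that every other environment contains one of two obstructions, and that either can be built into a policy at an exactly known cost.

**Notation:** A *tuple* is a partial function on a set of attributes. We write $\tau'\supseteq\tau$ if $\tau'$ extends $\tau$, and $\tau\setminus x$ for $\tau$ with attribute $x$ removed. Two tuples *disagree* if they differ on a common attribute. Subspaces are over $\mathbb Q$, and functionals are real-valued.

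## 2 Preliminaries and Problem Statement

### 2.1 Markov Decision Processes and Reward Machines

An *environment* is a labeled MDP model $(\mathcal S,\mathcal A,\mathcal P,\mu_0,\gamma,L,\mathrm{AP})$ with finite state and action sets, a rational kernel $\mathcal P$, a discount $\gamma\in[0,1)$ and a labeling $L:\mathcal S\to\mathrm{AP}$. Let $I$ be the support of $\mu_0$, and let
$$\mathrm{Post}(s)=\{t\mid \mathcal P(t|s,a)>0\text{ for some }a\}.$$

A *reward machine model* has a finite set of nodes $\mathcal U$, an initial node $u_I$ and a transition function $\delta_{\mathbf u}:\mathcal U\times\mathrm{AP}\to\mathcal U$. It reads the label of every visited state, including the first. A *reward machine* also has an output function, which assigns a reward $r(s,u,a,t)$ to a step from $s$ to $t$ under action $a$ at node $u$. We consider two *output types*. A *dense* output is arbitrary, and a *simple* output has the form $\delta_{\mathbf r}(u,L(t))$.

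For a fixed $\lambda>0$, the maximum entropy policy is $\pi_{\mathrm{Prod}}(a|s,u)\propto e^{Q(s,u,a)/\lambda}$, where $Q$ and $V$ are the unique solution of the soft Bellman equations (Ziebart, 2010):
$$
\begin{aligned}
Q(s,u,a)&=\sum_t\mathcal P(t|s,a)\big[r(s,u,a,t)+\gamma V(t,\delta_{\mathbf u}(u,L(t)))\big],\\
V(s,u)&=\lambda\log\sum_a e^{Q(s,u,a)/\lambda}.
\end{aligned}\tag{1}
$$

### 2.2 Prefix Tree Policy

Suppose a trajectory starts in $I$, has label sequence $\sigma$ and ends in $s$. The induced *prefix tree policy* is $\pi(a|s,\sigma)=\pi_{\mathrm{Prod}}(a|s,u)$, where $u$ is the node reached by $\sigma$. Machines inducing the same $\pi$ are *policy-equivalent*. For a given output type, $\nu(\pi)$ denotes the fewest nodes of a machine inducing $\pi$. A pair $\{\sigma,\sigma'\}$ is a *negative example* if $\pi(\cdot|s,\sigma)\ne\pi(\cdot|s,\sigma')$ for some $s$.

Except in Section 4, we make the following assumption.

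**Assumption 1.** The labeling is the identity on $\mathrm{AP}=\mathcal S$. The graph with arcs $s\to t$ for $t\in\mathrm{Post}(s)$ is strongly connected. Every state has two actions with different transition distributions.

A nonempty prefix then determines its last state, and we write $\pi(a|\sigma)$.

### 2.3 Problem Statement

Fix an environment and an output type. The input is a policy $\pi$ that some machine of this type induces. It is described by a possibly redundant reward machine model with rational logits $q(s,u,a)$, so that action probabilities are proportional to $e^{q/\lambda}$. We study two problems.

- **(P1)** In which environments can a minimal machine inducing $\pi$ be computed in polynomial time?
- **(P2)** In which environments is $\nu(\pi)$ accounted for by a set of prefixes that conflict pairwise?

## 3 Methodology

### 3.1 Residual Encoding

For simple outputs, let $f(s,a)=\mathcal P(\cdot|s,a)\in\mathbb Q^{\mathcal S}$. For dense outputs, let $f(s,a)$ be the unit vector of $(s,a)$ in $\mathbb Q^{\mathcal S\times\mathcal A}$. In both cases define
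$$D_s=\operatorname{span}\{f(s,a)-f(s,b)\mid a,b\in\mathcal A\}\neq\{0\}.$$
We begin with a standard change of variables in maximum entropy inverse reinforcement learning (cf. Cao et al., 2021).

**Lemma 1.** *A model admits an output function inducing $\pi$ if and only if there are real vectors $h_u$ such that*
$$\pi(a|\sigma)\propto e^{\langle f(s,a),h_u\rangle/\lambda}\tag{2}$$
*whenever $\sigma$ ends in $s$ and leads to $u$.*

*Proof.* Given a machine, take $h_u=Q(\cdot,u,\cdot)$ in the dense case and $h_u(t)=\delta_{\mathbf r}(u,t)+\gamma V(t,\delta_{\mathbf u}(u,t))$ in the simple case. Conversely, put $Q(s,u,a)=\langle f(s,a),h_u\rangle$ and define $V$ by the second line of (1). The first line then holds for the respective outputs
$$r(s,u,a,t)=h_u(s,a)-\gamma V(t,\delta_{\mathbf u}(u,t)),\qquad \delta_{\mathbf r}(u,t)=h_u(t)-\gamma V(t,\delta_{\mathbf u}(u,t)).\tag{3}$$
∎

By computing a machine we mean computing $\delta_{\mathbf u}$ and the vectors $h_u$. The rewards then follow from (3).

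**Definition 1.** A **row of type $s$** consists of a symbol at each $t\in\mathrm{Post}(s)$ and a linear functional on $D_s$. A **root row** consists of a symbol at each $t\in I$. A set of rows is **compatible** if any two have the same symbol wherever both have one, and their functionals have a common linear extension.

Distinct rows of the same type are never compatible.

The *residual* of a nonempty prefix $\sigma$ consists of its last state $s$ and the map $w\mapsto\pi(\cdot|\sigma w)$ on feasible, possibly empty, continuations. We identify it with a row of type $s$. The symbol at $t$ is the residual of $\sigma t$, and the functional is
$$f(s,a)-f(s,b)\ \mapsto\ \lambda\log\frac{\pi(a|\sigma)}{\pi(b|\sigma)},$$
which is well defined by (2). The empty prefix gives a root row in the same way. These rows can be computed from the input in polynomial time by partition refinement.

Two nonempty prefixes *conflict* if their rows are incompatible. For dense outputs, this means that some common, possibly empty, continuation turns them into a negative example. Let $\kappa(\pi)$ be the largest number of pairwise conflicting prefixes.

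In general, minimizing a partially specified machine requires a cover that is closed under transitions (Paull and Unger, 1959). Here closure is automatic.

**Lemma 2.** *The number $\nu(\pi)$ is the least number of compatible sets that partition the rows of $\pi$, including the root.*

*Proof.* Consider a machine inducing $\pi$ and the prefixes leading to a node $u$. If two of them can be followed by $t$, both extensions reach the product state $(t,\delta_{\mathbf u}(u,t))$ and so have the same residual. Their functionals are restrictions of $\langle\cdot,h_u\rangle$. Hence the nodes give a cover by compatible sets, which can be thinned to a partition.

Conversely, take the parts of a partition as nodes, with $u_I$ containing the root. If some row of $u$ has symbol $c$ at $t$, let $\delta_{\mathbf u}(u,t)$ be the part containing $c$. Otherwise let $\delta_{\mathbf u}(u,t)=u$. Let $h_u$ represent a common extension of the functionals in $u$. By induction, every prefix leads to the part containing its row, so (2) holds. ∎

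**Remark 1.** A model separates all negative examples exactly when it admits a dense output inducing $\pi$. Thus, at sufficient depth and without the optional non-stuttering constraint, the SAT step of Shehab et al. (2025) computes $\nu$ for dense outputs. Simple outputs can require more nodes (Section 5.1), so we treat the two types separately.

### 3.2 Acyclic Environments

A finite family of finite sets is *$\beta$-acyclic* if its elements have an *elimination order* $x_1,x_2,\dots$ with the following property: after $x_1,\dots,x_{i-1}$ are deleted, the members containing $x_i$ form a chain under inclusion. This property survives dropping members and deleting elements.

By a theorem of Brouwer and Kolen (1980), a family fails to be $\beta$-acyclic exactly when it has a *$\beta$-cycle*. This consists of $m\ge3$ members $E_1,\dots,E_m$ and distinct elements $x_1,\dots,x_m$ with
$$E_i\cap\{x_1,\dots,x_m\}=\{x_i,x_{i+1}\}\qquad(\text{indices modulo }m).\tag{4}$$

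A linearly independent set $\mathcal B$ is *adapted* to a family of subspaces if each member $D$ is spanned by $\mathcal B\cap D$.

**Definition 2.** A set $J\subseteq\mathcal S$ is **acyclic** if there is a set $\mathcal B$ adapted to $(D_s)_{s\in J}$ such that the sets
$$E_s=\mathrm{Post}(s)\sqcup(\mathcal B\cap D_s),\qquad s\in J,$$
form a $\beta$-acyclic family. The environment is **acyclic** if $\mathcal S$ is.

For dense outputs the spaces $D_s$ are independent, so the condition just says that $(\mathrm{Post}(s))_{s\in\mathcal S}$ is $\beta$-acyclic.

### 3.3 Algorithm

Given an adapted set, a row of type $s$ is a tuple on $E_s$: it lists its symbols and the values of its functional on $\mathcal B\cap D_s$. Since $\mathcal B$ is independent, a set of rows is compatible exactly when no two disagree. We therefore want the fewest complete tuples such that every row is extended by one of them.

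Algorithm 1 solves a more general problem, in which each tuple $\tau$ has a *demand* $d(\tau)$ and must be extended by at least $d(\tau)$ nodes. Unlisted tuples have demand zero.

> **Algorithm 1: Covering rows in an acyclic environment**
>
> **Input:** A set $T$ of non-root rows, viewed as tuples, and an elimination order.
>
> 1. Set $d(\tau)\leftarrow1$ for all $\tau\in T$.
> 2. For each attribute $x$, in elimination order:
>    - Let $F_x$ be the set of tuples in $T$ whose domain contains $x$.
>    - For $\tau\in F_x$, by decreasing domain size, set $e(\tau)\leftarrow\max\{0,\ d(\tau)-\sum_{\tau'\in F_x,\,\tau'\supsetneq\tau}e(\tau')\}$.
>    - For each $\rho\in\{\tau\setminus x\mid\tau\in F_x\}$, add $\rho$ to $T$ and set $d(\rho)\leftarrow\max\{d(\rho),\ \sum_{\tau'\in F_x,\,\tau'\supseteq\rho}e(\tau')\}$.
>    - Remove $F_x$ from $T$.
> 3. Create $d(\emptyset)$ nodes, each holding the empty tuple.
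> 4. For each attribute $x$, in reverse order:
>    - For $\tau\in F_x$, by decreasing domain size, pick $e(\tau)$ nodes that extend $\tau\setminus x$ and have no value at $x$. Give them the value $\tau(x)$.
>    - Give the other nodes a dummy value at $x$.
> 5. Return the nodes.

### 3.4 Correctness and Hardness

The algorithm is optimal, and pairwise conflicts certify this.

**Proposition 1.** *In an acyclic environment, Algorithm 1 covers any set of non-root rows in polynomial time. The number of nodes it returns equals the largest number of pairwise incompatible rows in that set.*

*Proof.* See Appendix A.1. ∎

The converse takes more work. The spaces $D_s$ need not have an adapted set. Moreover, rows cannot be prescribed freely, because their symbols are themselves rows and all of them must be reachable.

**Proposition 2.** *In an environment that is not acyclic, it is NP-hard to decide, given $\pi$ and $k$, whether $\nu(\pi)\le k$. Moreover, $\nu(\pi)-\kappa(\pi)$ is unbounded.*

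*Proof.* See Appendices A.2 and A.3. ∎

Together, these give our main result, which answers (P1) and (P2).

**Theorem 1.** *Fix an environment satisfying Assumption 1 and an output type.*

1. *If the environment is acyclic, a minimal machine inducing $\pi$ can be computed in polynomial time, and $\kappa(\pi)\le\nu(\pi)\le\kappa(\pi)+1$.*
2. *Otherwise, deciding $\nu(\pi)\le k$ is NP-complete, and $\nu(\pi)-\kappa(\pi)$ is unbounded.*

*Proof.* In the acyclic case, Proposition 1 covers the non-root rows optimally with $\kappa(\pi)$ sets. The root needs at most one more, so Lemma 2 gives the inequalities. To find the exact optimum, try each compatible set containing the root and run Algorithm 1 on the remaining rows. Such a set has at most one row of each type, so $R$ rows give at most $(R+1)^{|\mathcal S|}$ trials.

In the other case, a partition is a certificate that can be checked by linear algebra. The rest is Proposition 2. ∎

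**Remark 2.** With a single initial state, the root is a tuple on one attribute and can be passed to Algorithm 1 with the other rows. Given $\mathcal B$ and the order, the running time is then also polynomial in the size of the environment.

## 4 Non-Stuttering Machines

Labels often name regions rather than single states. We now drop Assumption 1 and call an environment a *room world* if each *room* $L^{-1}(l)$ induces a strongly connected subgraph. Its *floor plan* is the graph on $\mathrm{AP}$ in which $\mathrm{Post}(l)$ consists of $l$ and the rooms that can be entered from $l$ in one step.

A model is *non-stuttering* if $\delta_{\mathbf u}(u,l)=u'$ implies $\delta_{\mathbf u}(u',l)=u'$. Given a policy described by such a model, we seek a smallest non-stuttering model that separates all negative examples. This is the SAT problem of Shehab et al. (2025) with its non-stuttering constraint included.

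**Theorem 2.** *In a fixed room world where $(\mathrm{Post}(l))_{l\in\mathrm{AP}}$ is $\beta$-acyclic, such a model can be computed in polynomial time. The corresponding decision problem is NP-complete in a room world consisting of a ring of six rooms around a hall adjacent to all of them.*

*Proof.* See Appendix A.4. ∎

When all doors are two-way, the condition says that the floor plan is *strongly chordal* (Farber, 1983). This includes trees and interval graphs.

## 5 Examples

### 5.1 Deterministic Navigation

With deterministic moves, the linear part of Definition 2 adds nothing.

**Proposition 3.** *Suppose each $D_s$ for simple outputs consists of all zero-sum vectors supported on $\mathrm{Post}(s)$, as it does for deterministic moves. Then the environment is acyclic if and only if $(\mathrm{Post}(s))_{s\in\mathcal S}$ is $\beta$-acyclic.*

*Proof.* Necessity follows by deleting $\mathcal B$. For sufficiency, fix an elimination order $t_1,t_2,\dots$. For a state $t$, consider the sets $\mathrm{Post}(s)$ containing both $t$ and a later state. Their tails from $t$ onward form a chain. If there are any such sets, they therefore share a later state $t'$, and we let $b_t$ be the difference of the unit vectors of $t$ and $t'$.

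The vectors $b_t$ are triangular, hence independent. Each $D_s$ contains $|\mathrm{Post}(s)|-1$ of them, so they are adapted. Now use the order $b_{t_1},t_1,b_{t_2},t_2,\dots$, skipping undefined vectors. Every $E_s$ containing $b_t$ or $t$ has $t\in\mathrm{Post}(s)$. At that point in the order, the remainder of $E_s$ depends monotonically on the tail of $\mathrm{Post}(s)$. These remainders therefore form a chain. ∎

Consider a corridor of $k\ge3$ cells with the actions "left" and "right", where walking into a wall leaves the agent in place. The successor sets are $\{1,2\}$, $\{k-1,k\}$ and the pairs $\{s-1,s+1\}$. They form a $\beta$-cycle of length $k$, so minimization is NP-complete for both output types. Adding "stay" turns them into intervals, and the problem becomes polynomial.

The two-action corridor with $k=3$ also separates the output types. The policy with $\lambda\log(\pi(\text{right})/\pi(\text{left}))=1$ everywhere has no negative examples. Yet a one-node simple machine would need $h(2)-h(1)=h(3)-h(2)=h(3)-h(1)=1$, which is impossible.

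### 5.2 Fully Stochastic Dynamics

Suppose there are two actions and all transition probabilities are positive. Then $\mathrm{Post}(s)=\mathcal S$, and the dense problem is polynomial.

For simple outputs each $D_s$ is a line, and the environment is acyclic exactly when the distinct lines among them are independent. All of them lie in a space of dimension $|\mathcal S|-1$. Hence the simple problem is NP-complete whenever the lines are pairwise distinct, which is the generic case for $|\mathcal S|\ge3$. Here the hardness comes entirely from fitting rewards.

### 5.3 Rooms and Hallways

Rooms opening onto one connected hallway have a star as their floor plan, so Theorem 2 gives a polynomial algorithm. It still applies if consecutive rooms are also joined in a row, since the floor plan is then an interval graph. With six rooms, one more door closes the ring and gives the NP-complete floor plan.

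## 6 Limitations and Future Work

Theorem 1 requires distinct labels. With shared labels, merging two prefixes can force further merges, and Lemma 2 need not hold. Theorem 2 avoids this through non-stuttering, but it is not a full classification. In particular, it leaves open the ring of four rooms.

We also assume an exact policy and measure complexity against its finite-state description. Handling policies estimated from demonstrations would require an approximate notion of compatibility.

## 7 Conclusion

Under Assumption 1, one acyclicity condition determines the difficulty of finding a minimal policy-equivalent reward machine. When it holds, an elimination procedure replaces SAT, and pairwise conflicts give the optimal size to within one node. When it fails, the problem is NP-complete in that fixed environment, even if the policy is completely known.

# Appendices

## A Proofs

### A.1 Proof of Proposition 1

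A *cover* is a multiset of complete tuples meeting all demands. A *packing* is a set of pairwise disagreeing tuples, and its *weight* is its total demand. The size of any cover is at least the weight of any packing.

After the last elimination, there is a cover of size $d(\emptyset)$ and a packing of the same weight. We show that both lift back through the elimination of an attribute $x$. The domains in $F_x$ form a chain, so any two members of $F_x$ either disagree or are nested.

**Lifting a cover.** Consider the moment when step 4 treats $\tau$, and put $\rho=\tau\setminus x$. The new demand of $\rho$ guarantees at least $\sum_{\tau'\in F_x,\,\tau'\supseteq\rho}e(\tau')$ nodes extending $\rho$.

Suppose one of these nodes was already picked for some $\tau'$. Then $\tau'$ agrees with $\rho$, and its domain contains that of $\tau$. Hence $\tau'\supseteq\rho$, so this node is accounted for in the sum. At least $e(\tau)$ nodes are therefore still available.

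Afterwards, $\tau$ is extended by at least $\sum_{\tau'\in F_x,\,\tau'\supseteq\tau}e(\tau')\ge d(\tau)$ nodes. Demands not involving $x$ were never lowered, so they are met as well.

**Lifting a packing.** Let $\rho$ be a member whose demand was raised. Its new demand is $\sum_{\tau\in G}e(\tau)$, where
$$G=\{\tau\in F_x\mid\tau\supseteq\rho,\ e(\tau)>0\}.$$
Replace $\rho$ by the inclusion-minimal members of $G$. These disagree pairwise, and every member of $G$ extends exactly one of them. Each has $e(\tau)>0$, and so $d(\tau)=\sum_{\tau'\in F_x,\,\tau'\supseteq\tau}e(\tau')$. Their total demand is therefore the new demand of $\rho$. Extensions of disagreeing tuples still disagree, so making all these replacements gives a packing of the same weight.

We end with a cover and a packing of equal value for the original unit demands. Both are thus optimal. The set $T$ never grows over a full elimination step, and the lifting shows that no demand exceeds the original number of rows. The running time is therefore polynomial. ∎

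### A.2 Two Obstructions to Acyclicity

Call a family of subspaces $X_1,\dots,X_m$ *tame* if it has an adapted set $\mathcal B$ for which $(\mathcal B\cap X_i)_i$ is $\beta$-acyclic. A *relation* is a list $(v_1,\dots,v_m)$ with $v_i\in X_i$ and $\sum_i v_i=0$. It is *elementary* if at most two entries are nonzero.

If an adapted set exists, expanding in it shows that every relation is a sum of elementary ones. We need a partial converse, in the spirit of the distributivity criterion of Jónsson (1955).

**Lemma 3.** *If every proper subfamily of $X_1,\dots,X_m$ is tame, and every relation is a sum of elementary relations, then the family has an adapted set.*

*Proof.* We use induction on $m$, the case $m\le2$ being clear. Fix $i$ and put $Y_j=X_i\cap X_j$ for $j\ne i$. We first check that this family satisfies both hypotheses.

A proper subfamily of $(Y_j)$ is tame: take a witness of tameness for $X_i$ together with the corresponding $X_j$, and keep only its vectors in $X_i$.

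Next, take a nonzero relation $(v_j)$ of $(Y_j)$, with support $J$. The family $(X_j)_{j\in J}$ is tame, and its sum is not direct. Consider the first vector in its elimination order that lies in two members. Among the members containing it, let $X_j$ be lowest in the chain, and let $X_k$ be another. Every basis vector that $X_j$ shares with another member lies in $X_k$. Since $v_j$ is a combination of such vectors, $v_j\in Y_j\cap Y_k$. Subtracting an elementary relation on $\{j,k\}$ shrinks the support. Repeating this writes $(v_j)$ as a sum of elementary relations.

By induction, $X_i$ therefore has a basis $\mathcal B_i$ adapted to $(Y_j)_{j\ne i}$.

Let $\mathcal L$ be the set of intersections of nonempty subfamilies of $X_1,\dots,X_m$. For $Y\in\mathcal L$, choose a complement $C_Y$ in $Y$ of the sum of the strictly smaller members of $\mathcal L$ inside it. Induction on dimension gives $Y=\sum_{Y'\subseteq Y}C_{Y'}$.

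Every $Y\in\mathcal L$ inside $X_i$ is spanned by part of $\mathcal B_i$. Hence $\dim C_Y$ counts the vectors of $\mathcal B_i$ whose smallest containing member is $Y$. These dimensions add up to $\dim X_i$, so $X_i=\bigoplus_{Y\subseteq X_i}C_Y$.

This decomposition defines a linear map $p_i$ from $X_i$ to the external direct sum of all the $C_Y$. The maps $p_i$ and $p_j$ agree on $X_i\cap X_j$. Thus $\sum_ip_i(v_i)=0$ for every elementary relation, and hence for every relation. The maps therefore have a common linear extension to $\sum_iX_i$, which sends each $C_Y$ identically to its own summand. So the $C_Y$ are independent, and a union of their bases is adapted. ∎

**Lemma 4.** *If the environment is not acyclic, there are distinct states $s_1,\dots,s_m$, with $m\ge3$, such that the intersection graph of the sets $\mathrm{Post}(s_i)$ is connected and one of the following holds.*

- **(a)** *The spaces $D_{s_i}$ have an adapted set for which $E_{s_1},\dots,E_{s_m}$ form a $\beta$-cycle (4).*
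- **(b)** *There are nonzero rational functionals $\varphi_i$ on $D_{s_i}$ such that $\alpha_1\varphi_1,\dots,\alpha_m\varphi_m$ have a common linear extension if and only if $\sum_i\alpha_i=0$.*

*Proof.* Take an inclusion-minimal set $J$ of states that is not acyclic. Sets of at most two states are acyclic, so $|J|\ge3$.

If $(D_s)_{s\in J}$ has an adapted set, the Brouwer–Kolen theorem gives (a). Consecutive members of the cycle share a state or a basis vector. The latter is possible only for simple outputs, where vectors of $D_s$ are supported on $\mathrm{Post}(s)$. In either case their successor sets meet.

Otherwise the outputs are simple. Write $J=\{s_1,\dots,s_m\}$. Proper subfamilies of $(D_{s_i})$ are tame by minimality. By Lemma 3, there is a nonzero rational functional $\psi$ on the space of relations that vanishes on all elementary relations.

A relation with $v_i=0$ belongs to a proper subfamily, so $\psi$ vanishes on it too. Hence, for each $i$, there is a nonzero functional $\varphi_i$ on $D_{s_i}$ with $\psi(v)=\varphi_i(v_i)$ for all relations $v$. The functionals $\alpha_i\varphi_i$ have a common extension exactly when
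$$0=\sum_i\alpha_i\varphi_i(v_i)=\Big(\sum_i\alpha_i\Big)\psi(v)$$
for every relation $v$. This gives (b).

Finally, if the intersection graph were disconnected, every relation would split into relations of proper subfamilies. Then $\psi=0$, a contradiction. ∎

### A.3 Proof of Proposition 2

Fix $s_1,\dots,s_m$ from Lemma 4. We reduce from the following NP-complete problem (Colbourn, 1984): given a tripartite graph with classes $V_1,V_2,V_3$, can its edges be partitioned into triangles?

We may assume that there are no isolated vertices and exactly $n\ge1$ edges between each pair of classes. Let $\theta\le n$ be the largest number of edge-disjoint triangles. The question is whether $\theta=n$.

**Step 1: Gadget rows.** Orient the edges $V_1\to V_2\to V_3\to V_1$, and subdivide each arc from $V_3$ to $V_1$ by $m-3$ vertices. This gives $m$ cyclically ordered layers, each with at most $n$ vertices and exactly $n$ outgoing arcs. Directed $m$-cycles correspond to triangles. Name the vertices by consecutive positive integers.

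For each arc $(y,y')$ leaving layer $i$, create a *gadget row* of type $s_i$.

- In case (a), it has value $y$ at $x_i$, value $y'$ at $x_{i+1}$, and value $0$ on the rest of $E_{s_i}$.
- In case (b), all its symbols are $0$, and its functional is $(2^{y}-2^{y'})\varphi_i$.

Gadget rows of one type are distinct. A choice of one gadget row of each type is compatible exactly when the arcs form a directed cycle. In case (a), this follows from (4). In case (b), compatibility means $\sum_i2^{y_i}=\sum_i2^{y_i'}$. Each side has one exponent from each layer, so this holds exactly when $y_i'=y_{i+1}$ for all $i$.

At each state $t$, the gadget rows use at most $n$ symbols.

**Step 2: Scaffold rows.** We add rows so that, for every $t$, the number of symbols used at $t$ equals the number of rows of type $t$.

Choose a state $t_0$ lying in two of the sets $\mathrm{Post}(s_i)$, and let $\mathrm{dist}(s)\le|\mathcal S|-1$ be the distance from $t_0$ to $s$. Let $g_s\in\{0,n\}$ be the number of gadget rows of type $s$. Take disjoint *blocks* of fresh indices, $Z_*$ and $Z_s$ for $s\in\mathcal S$, with
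$$|Z_*|=n|\mathcal S|+1,\qquad |Z_s|=n\,\mathrm{dist}(s)+g_s.$$
Let $Z$ be their union and $K=|Z|$.

For every $s$ and every $z\in Z\setminus Z_s$, create a *scaffold row* $(s,z)$ of type $s$. All its symbols are $z$, and its functional is the restriction of $\langle\cdot,k_zh\rangle$. Here $h$ is a fixed rational vector orthogonal to no $D_s$. The $k_z$ are distinct integers, chosen so that no scaffold row has the functional of a gadget row of its type. This excludes at most $mn$ integers.

The number of rows of type $t$ is now
$$r_t=K-|Z_t|+g_t=K-n\,\mathrm{dist}(t).$$
At least $r_t$ symbols occur at $t$. Indeed, $t_0$ has two predecessors with disjoint blocks, so all $K$ indices occur there. Any other $t$ has a predecessor $p$ with $\mathrm{dist}(p)=\mathrm{dist}(t)-1$, and the rows of type $p$ supply $K-|Z_p|\ge r_t$ symbols.

At most $K+n\le r_t+n|\mathcal S|$ symbols occur at $t$, and they include all of $Z_*$. Separately for each $t$, identify enough symbols of $Z_*$ with each other to leave exactly $r_t$ symbols. This changes symbols only. The rows keep their indices and functionals.

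**Step 3: Making every row reachable.** Fix $z_0\in Z_*$, and add a root row with symbol $z_0$ throughout $I$. For each $t$, choose a bijection $\omega_t$ from the symbols at $t$ to the rows of type $t$. We require that $\omega_t(z_0)=(t,z_0)$ and that gadget symbols map to scaffold rows, which is possible because $|Z_*|>n$.

Draw an arc from each row with symbol $z$ at $t$ to the row $\omega_t(z)$. By strong connectivity, all rows $(t,z_0)$ are reachable from the root.

Suppose some row is unreachable. Every non-root row has a predecessor, so there is a simple cycle of unreachable rows. Successors of gadget rows are scaffold rows, so this cycle contains a scaffold row. Let its arc on the cycle use the symbol $z$ at $t$. The row $\omega_t(z_0)$ is reachable, since it is a successor of some $(p,z_0)$.

Exchange the values $\omega_t(z)$ and $\omega_t(z_0)$. No other arc of the cycle changes, because none enters either of these two rows. A path that used $z_0$ at $t$ can now go around the cycle and arrive at its old destination. No path from the root used $z$ at $t$. Thus all reachable rows stay reachable, and the cycle becomes reachable.

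Repeating this makes all rows reachable in polynomially many steps. The images of gadget symbols never change.

**Step 4: The policy.** Use the rows as nodes and the arcs as transitions, completing the model with self-loops. Extend each functional to a rational vector, and give the root the zero vector. Equation (2) defines a policy $\pi$, which is a valid input by Lemma 1. The construction takes polynomial time.

Distinct rows of one type have distinct residuals. If one of them is a scaffold row, their functionals differ. Two gadget rows differ in their functionals or in a symbol, and in the latter case they lead to distinct scaffold rows. So the constructed rows are exactly the rows of $\pi$, with symbols renamed by the bijections $\omega_t$. In particular, compatibility is unchanged.

**Step 5: Counting nodes.** The scaffold rows with a common index are compatible, and the root can join those with index $z_0$. Hence $\theta=n$ implies $\nu(\pi)\le K+n$.

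For a lower bound, count only rows of types $s_1,\dots,s_m$. With $K_0=K-\sum_i|Z_{s_i}|$, their number is
$$(m-1)(K+n)+K_0+n.\tag{5}$$
A compatible set contains at most $m$ of them. Call it *full* if it contains $m$.

If $\mathrm{Post}(s_i)$ meets $\mathrm{Post}(s_j)$, compatible rows of these types share a symbol. They are then both gadget rows, or both scaffold rows with indices in the same block. By connectivity, the $m$ rows of a full set are all gadget rows or all come from one block. That block cannot be any $Z_{s_i}$.

A partition therefore has at most $K_0$ full scaffold sets and at most $\theta$ full gadget sets. So (5) is at most $(m-1)\nu(\pi)+K_0+\theta$, which gives
$$\nu(\pi)\ \ge\ K+n+\frac{n-\theta}{m-1}.\tag{6}$$
Thus $\nu(\pi)\le K+n$ if and only if $\theta=n$. This proves NP-hardness.

**Step 6: The gap.** Take the graph of the barycentric subdivision of a triangulated projective plane. It is tripartite, its triangles are exactly its faces, and each edge lies in two of them. Its edges cannot be partitioned into triangles. Otherwise, orienting the chosen faces as $V_1\to V_2\to V_3$ and the others oppositely would orient the projective plane.

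Apply the construction to $g$ disjoint copies. Then $n-\theta\ge g$. A set of pairwise incompatible rows contains at most $K$ scaffold rows. It also contains at most one row from each of the $2n$ directed $m$-cycles. Each gadget row lies on two of these cycles, so the set has at most $n$ gadget rows. Hence $\kappa(\pi)\le K+n$, and (6) gives $\nu(\pi)-\kappa(\pi)\ge g/(m-1)$. ∎

### A.4 Proof of Theorem 2

**Reduction to the floor plan.** Consider walks in the floor plan that start in $L(I)$. Every feasible label sequence is such a walk. Conversely, take a walk $\sigma$ and a state $s$ in its last room. Since rooms are strongly connected, some trajectory ends in $s$ and has a label sequence differing from $\sigma$ only in consecutive repetitions. A non-stuttering model cannot distinguish the two.

The policy thus assigns to each nonempty walk a list $o(\sigma)$ of action distributions, one for each state of its last room. A non-stuttering model separates all negative examples exactly when walks with the same last room and the same node have the same list.

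Form the residuals of $o$. Regard a residual of type $l$ as a tuple on $\mathrm{Post}(l)$ together with one attribute, private to $l$, that holds the list. The proof of Lemma 2 shows that an optimal partition of these rows gives a smallest model with the required property.

A row of type $l$ is its own symbol at $l$, because the policy ignores repetitions. The model constructed in Lemma 2 is therefore non-stuttering. This places the decision problem in NP for every room world. If the floor plan is $\beta$-acyclic, eliminate the private attributes first and proceed as in Theorem 1.

**Hardness.** Take one state per room, with all states initial, and let the agent stay or move to any adjacent room. Call the hall $H$ and the ring $x_1,s_1,x_2,s_2,x_3,s_3$. Orient a tripartite graph as in Appendix A.3, with $m=3$, vertex set $V$ and arcs $e_1,\dots,e_{3n}$.

We construct three kinds of rows. This time their symbols are rows from the outset.

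- For $z\in V\cup\{*\}$ and each room $l$, the row $(l,z)$ has symbol $(l',z)$ at every $l'\in\mathrm{Post}(l)$.
- If $e_j=(y,y')$ leaves $V_i$, the gadget row $c_j$ has type $s_i$. Its symbols at $s_i,x_i,x_{i+1},H$ are $c_j$, $(x_i,y)$, $(x_{i+1},y')$, $(H,*)$, respectively.
- Let $b_j$ be the type of $c_j$. Let $d_j=x_1$ for odd $j$ and $d_j=x_2$ for even $j$. For each $l\notin\{b_j,d_j\}$, create a row $(l,e_j)$. Its symbol at $l'\in\mathrm{Post}(l)$ is $c_j$ if $l'=b_j$, is $(d_j,e_{j+1})$ if $l'=d_j$, and is $(l',e_j)$ otherwise. Here $e_{3n+1}$ means $*$.

The root takes its symbols by the rule for index $e_1$. Give all non-root rows distinct action distributions of the form (2). Using the hall, all rows with a given index are reachable from any one of them. From index $e_j$, both $c_j$ and index $e_{j+1}$ are reachable, and the gadget rows lead to every index in $V$. Hence all rows are reachable. Each is its own symbol at its type, so they are the residuals of a policy described by a non-stuttering model.

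There are $K=|V|+1+3n$ indices. Of these, $K_0=|V|+1$ carry all three types $s_1,s_2,s_3$, and the others carry two. So (5) again counts the rows of these types. Rows with a common index are compatible, and three gadget rows are compatible exactly when they form a triangle. Thus $K+n$ nodes suffice if $\theta=n$.

In a full set, the three rows agree at $H$. They therefore share an index, or each is a gadget row or has index $*$. A gadget row and a row of another type $s_i$ with index $*$ disagree at their common ring room, so these kinds do not mix. There are consequently at most $K_0+\theta$ full sets, and (6) follows as before. Hence $K+n$ nodes suffice if and only if $\theta=n$. ∎
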